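# Automatic Universality of Reaction–Diffusion Reservoirs without Fading Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper proves universality for a class of physical reservoirs without assuming fading memory or any separation property. Sugiura, Ariizumi, Asai, and Azuma showed that a bounded reservoir is universal if it has the neighborhood separation property, and they later proved the converse. That property concerns all outputs over an infinite time interval, and it is difficult to verify for a system with several equilibria. We show that it can be dropped from the hypotheses for every boundary-driven reaction–diffusion medium whose state is bounded and whose domain contains a half-space. The Lipschitz kinetics are arbitrary, the species may diffuse at different rates, and the sensors may be confined to any open set. The conclusion is also stronger: one polynomial readout works for all initial states, under small disturbances, and on all sufficiently large finite pieces of the medium. In one dimension, it also works on all sufficiently long and fine chains of cells. The proof combines an exact formula for the best readout error with a unique continuation theorem for parabolic systems. We give a universal bistable medium in which no sensor has fading memory, and we show that the half-space condition cannot be omitted.**

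***Index Terms*—Backward uniqueness, nonlinear dynamical system, reaction–diffusion equation, reservoir computing.**

## I. Introduction

Reservoir computing (RC) approximates an input–output system by driving a fixed dynamical system, the reservoir, and fitting a static readout to its outputs [1], [2]. Since the reservoir is never trained, it can be a physical medium [3], such as a field that obeys a partial differential equation and is sampled by sensors [4]. The designer has little control over such a medium. A useful approximation theorem should therefore have hypotheses that can be read from its equations.

Most universality theorems use reservoirs with fading memory. Boyd and Chua [5] treated stable linear systems, and Maass et al. [2] treated separating families of fading memory operators. Later results cover echo state networks [6], contracting continuous-time networks [7], and a quantum device with delayed feedback [8]. However, fading memory fails when a transient input can select among several stable states.

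Sugiura et al. [9] removed this requirement. Their main theorem states that a bounded causal reservoir is universal if it has the neighborhood separation property (NSP). They subsequently constructed a single-output reservoir with the NSP [10] and proved that the NSP is also necessary [11]. Roig et al. [12] carried the equivalence over to discrete time.

Two problems remain. First, the NSP must still be verified. The reservoir of [10] is an abstract construction, while the mechanical example of [9] and the networks of [12] are examined numerically. We know of no earlier proof of the NSP for a physical model without fading memory. Second, the readout in [9] belongs to one exact model with one initial state. A reservoir without fading memory may remember its initial state forever, and a small modeling error may send it to another attractor.

This paper addresses both problems. Its contributions are as follows:

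(i) We compute the best error of a polynomial readout shared by a family of reservoirs. The formula contains the main theorem of [9] and its converse.

(ii) We prove that every boundary-driven reaction–diffusion medium with bounded state, on a domain containing a half-space, is universal. No separation, stability, or genericity hypothesis is made.

(iii) We prove that the readout can be chosen independently of the initial state and remains valid, uniformly in time, under truncation, discretization, and small noise.

Because the NSP is necessary, it cannot be weakened for arbitrary reservoirs. Our main result, (ii), shows that it holds automatically throughout a large physical class.

The mechanism is the reverse of the echo state property. The input history need not determine the present state, but the present state determines the input history. This phenomenon comes from the backward uniqueness theorem of Escauriaza, Seregin, and Šverák [13] and from unique continuation at a fixed time [14]. It is related to the failure of null controllability for the heat equation on a half-line [15]. We prove the version needed for species with different diffusion rates.

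Section II recalls the previous result and introduces the reservoirs. Section III proves the approximation theorems and gives examples. Section IV states the conclusions and limitations.

Notation: We write $\mathbb R_+=[0,\infty)$, $|\cdot|$ for the Euclidean norm, and $B(c,\rho)$ for an open ball. The operators $\nabla$ and $\Delta$ act on the space variable $\xi$. The space $W^{2,1}_2$ consists of functions $w$ for which $w$, $\nabla w$, $\nabla^2w$, and $\partial_tw$ are square integrable. A polynomial on a product $\mathbb R^I$ involves finitely many coordinates.

## II. RC Represented by Reaction–Diffusion Equations

### A. Reservoir Computing Model

We use the setting of [9]. Let $A\subset\mathbb R^n$ be nonempty and compact, let $K>0$, and let $U$ be the set of $K$-Lipschitz inputs $u:\mathbb R_+\to A$. The history of $u$ at time $t$ is

$$\bar S(u,t):[-t,0]\to A,\qquad s\mapsto u(t+s).$$

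Let $E$ be the set of $K$-Lipschitz maps $v$ into $A$ whose domain is $[-t,0]$ for some $t\ge0$, or $(-\infty,0]$. Let $\lambda(v)\in[0,\infty]$ be the length of the domain. Section II of [9] constructs a metric that makes $E$ compact. In this metric, $v_k\to v$ implies

$$\lambda(v_k)\to\lambda(v),\qquad v_k(s)\to v(s)\quad\text{for } s=0\text{ and for }-\lambda(v)<s<0.\tag{1}$$

The target class $\mathbb F^*$ consists of the operators that have fading memory, are continuous in the input, and have equicontinuous outputs. By [9, Propositions 6–8], these are exactly the operators

$$F^*u(t)=f^*(\bar S(u,t)),\qquad f^*\in C(E).\tag{2}$$

A reservoir is a set $\mathbb F$ of causal operators from $U$ to real functions on $\mathbb R_+$. Causality means that $Fu(t)=f(\bar S(u,t))$ for a functional $f$ on the finite histories. The operator $F$ is bounded if $f$ is bounded.

**Definition 1.** *A reservoir $\mathbb F$ is universal if, for every $F^*\in\mathbb F^*$ and $\varepsilon>0$, there are $F_1,\dots,F_m\in\mathbb F$ and a polynomial $p$ such that*

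$$|F^*u(t)-p(F_1u(t),\dots,F_mu(t))|<\varepsilon\qquad(u\in U,\ t\ge0).$$

### B. Previous Work

**Definition 2.** *A reservoir has the NSP if, for any distinct $v,v'\in E$, there are neighborhoods of $v$ and $v'$ and reservoir functionals $f_1,\dots,f_m$ with the following property: the images under $(f_1,\dots,f_m)$ of the finite histories in the two neighborhoods have disjoint closures.*

**Theorem 1** ([9, Theorem 5], [11])**.** *A set of bounded causal operators is universal if and only if it has the NSP.*

Sufficiency is the main theorem of [9], and necessity is due to [11]. Both directions will follow from Theorem 2.

### C. Reaction–Diffusion Media

Consider $r$ species on a domain $\Omega\subset\mathbb R^\nu$. The state $x(\xi,t)\in\mathbb R^r$ obeys

$$\partial_tx=D\Delta x+G(\xi,x).\tag{3}$$

The input enters through finitely many disjoint boundary ports $\Sigma_j=\partial\Omega\cap B(a_j,\rho_j)$, where $a_j\in\partial\Omega$:

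$$x(\xi,t)=\beta_j(u(t))\qquad(\xi\in\Sigma_j,\ t>0,\ j=1,\dots,l).\tag{4}$$

Put $\Sigma=\bigcup_j\Sigma_j$. Fix any $M>0$, and let $X=\{x\in\mathbb R^r:|x|\le M\}$.

**Assumption 1.**

(i) *The set $\Omega$ is open and connected and contains a half-space. Each $a_j$ is the only point of $\overline\Omega$ in some closed ball of positive radius.*

(ii) *$D=\operatorname{diag}(d_1,\dots,d_r)$ with every $d_i>0$.*

(iii) *The map $G:\Omega\times X\to\mathbb R^r$ is bounded, continuous, and Lipschitz in $x$ with a constant $L$ independent of $\xi$.*

(iv) *The map $(\beta_1,\dots,\beta_l):A\to\mathbb R^{rl}$ is Lipschitz and injective.*

Examples of $\Omega$ are a half-line, a half-space, and the exterior of a disk or ball. Condition (iv) says only that different input values act differently on the ports. Nothing is assumed about equilibria, oscillations, or Lyapunov exponents.

**Definition 3.** *A trajectory for $u\in U$ is a map $x:(\Omega\cup\Sigma)\times\mathbb R_+\to X$ that is continuous for $t>0$, satisfies (3) in distributions on $\Omega\times(0,\infty)$, and satisfies (4).*

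The definition imposes no initial condition and no boundary condition outside the ports. As in Theorem 1, boundedness is a hypothesis, although here it concerns the whole state. It is commonly verified with an invariant rectangle [16].

Sensors are placed in a nonempty bounded open set $W\subset\Omega$, called the window. The window may be arbitrarily small and far from the ports.

### D. Finite Devices

A real device has finite size and is subject to disturbances. Fix $\delta_0\in(0,1]$ such that $B(0,1/\delta_0)$ contains $W$ and all the balls $B(a_j,\rho_j)$.

**Definition 4.** *Let $0<\delta\le\delta_0$. A $\delta$-trajectory for $u\in U$ is a function of either of the following types.*

(a) *Truncated medium: $x$ satisfies Definition 3 with all positions restricted to $B(0,1/\delta)$ and with a measurable term of norm at most $\delta$ added to (3).*

(b) *Chain, when $\Omega=(0,\infty)$: $x(\xi,t)=x_{\lceil\xi/h\rceil}(t)$ for $0\le\xi\le Nh$, where $0<h\le\delta$, $Nh\ge1/\delta$, and the locally absolutely continuous functions $x_1,\dots,x_N:\mathbb R_+\to X$ satisfy*

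$$\begin{aligned}\dot x_j&=h^{-2}D(x_{j+1}-2x_j+x_{j-1})+G(jh,x_j)+e_j(t),\\ x_0&=\beta_1(u(t)),\qquad x_{N+1}=x_N,\qquad |e_j(t)|\le\delta.\end{aligned}\tag{5}$$

Without disturbances, (5) is a finite-dimensional state-space system of the kind considered in [9]. Every trajectory restricts to a $\delta$-trajectory for every $\delta$.

### E. Unique Continuation and Limits

We need two analytic facts. The first is written in reversed time.

**Proposition 1.** *Let $\Omega$ be a connected open set containing a half-space, let $D$ be a positive diagonal matrix, and let $0<T_*\le\infty$. Suppose that $z:\Omega\times[0,T_*)\to\mathbb R^r$ is bounded and continuous, and that the distribution $\partial_tz+D\Delta z$ is a function satisfying*

$$|\partial_tz+D\Delta z|\le L|z|\quad\text{almost everywhere}.\tag{6}$$

*If $z(\cdot,0)$ vanishes on a nonempty open set, then $z\equiv0$.*

No boundary condition appears in Proposition 1. This is essential, because the boundary values are what we want to recover. For scalar equations, the proposition follows from [14] and [13, Theorem 5.1]. Those results concern a single parabolic operator, and we know of no reference for unequal $d_i$. Appendix A gives a complete proof.

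**Proposition 2.** *Suppose that Assumption 1 holds. Let $\delta_k\to0$, let $x^k$ be a $\delta_k$-trajectory for $u_k$, and suppose that $\bar S(u_k,t_k)\to v$ with $\lambda(v)>0$. Then a subsequence of $x^k(\cdot,t_k+\cdot)$ converges locally uniformly on $\Omega\times(-\lambda(v),0]$ to a continuous $X$-valued solution $\bar x$ of (3). Moreover,*

$$\lim_{\Omega\ni\xi\to a_j}\bar x(\xi,t)=\beta_j(v(t))\qquad(-\lambda(v)<t\le0,\ j=1,\dots,l).\tag{7}$$

The proof is in Appendix B. The limit $\bar x$ need not be determined by $v$. Passing to solutions on a past interval is a standard device, used for example in [7, Proposition 3.1] to derive fading memory from the echo state property.

## III. Reservoir without a Separation Hypothesis

### A. Extension of Theorem 1

To handle many initial states and devices at once, we replace the map from histories to outputs by a relation. Let $Y\subset\mathbb R^I$ be compact in the product topology, where $I$ is any index set. For $0<\delta\le\delta_0$, let $\Gamma_\delta\subset E\times Y$ be nonempty, with $\Gamma_{\delta'}\subset\Gamma_\delta$ whenever $\delta'\le\delta$. We regard $\Gamma_\delta$ as the history–output pairs that can occur at tolerance $\delta$. Put

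$$\Gamma=\bigcap_\delta\overline{\Gamma_\delta}.$$

We call $\Gamma$ *decodable* if $(v,y),(v',y)\in\Gamma$ implies $v=v'$.

**Theorem 2.** *For every $f^*\in C(E)$,*

$$\inf_{p,\delta}\ \sup_{(v,y)\in\Gamma_\delta}|f^*(v)-p(y)|=\frac12\max_{(v,y),(v',y)\in\Gamma}|f^*(v)-f^*(v')|,\tag{8}$$

*where $p$ ranges over polynomials. In particular, the left-hand side vanishes for every $f^*$ if and only if $\Gamma$ is decodable.*

This is a distance formula of the classical Stone–Weierstrass type (compare [17]), adapted to relations.

*Proof of Theorem 2.* The set $\Gamma$ is nonempty and compact. Denote the right-hand side of (8) by $\omega$. By continuity, the supremum over $\Gamma_\delta$ is at least the supremum over $\Gamma$, which is at least $\omega$ by the triangle inequality.

For the reverse inequality, let $\varepsilon>0$. For each $y\in Y$, choose $c_y\in\mathbb R$ such that $|f^*(v)-c_y|\le\omega$ whenever $(v,y)\in\Gamma$. The set

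$$\{(v,y')\in\Gamma:|f^*(v)-c_y|\ge\omega+\varepsilon\}$$

is compact, and its projection to $Y$ omits $y$. Let $O_y$ be the open complement of this projection. Choose a finite subcover $O_{y_1},\dots,O_{y_k}$ and a subordinate continuous partition of unity $\chi_1,\dots,\chi_k$. Then

$$\Big|f^*(v)-\sum_j c_{y_j}\chi_j(y)\Big|<\omega+\varepsilon\qquad((v,y)\in\Gamma).$$

By the Stone–Weierstrass theorem, some polynomial $p$ is within $\varepsilon$ of this sum on $Y$. The open set $\{(v,y):|f^*(v)-p(y)|<\omega+2\varepsilon\}$ contains the intersection of the nested compact sets $\overline{\Gamma_\delta}$. It therefore contains one of them. □

To recover Theorem 1, let every $\Gamma_\delta$ be the graph $\{(\bar S(u,t),(Fu(t))_{F\in\mathbb F}):u\in U,\ t\ge0\}$. If $(v,y),(v',y)\in\Gamma$, every finite projection of $y$ lies in both closures in Definition 2. Thus the NSP implies decodability.

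Conversely, suppose that the NSP fails at $v\ne v'$. Given closed neighborhoods of $v,v'$ and finitely many coordinates, compactness provides two points of $\Gamma$ over these neighborhoods that agree in those coordinates. The sets of such pairs are compact and have the finite intersection property. A common element has the form $((v,y),(v',y))$, so $\Gamma$ is not decodable.

### B. Universality

The following is the main theorem.

**Theorem 3.** *Suppose that Assumption 1 holds, and let $W$ be any window. For every $F^*\in\mathbb F^*$ and $\varepsilon>0$, there are points $\xi_1,\dots,\xi_m\in W$, polynomials $p,q$, and a time $t_0$ with the following property. For every $u\in U$ and every trajectory $x$ for $u$, the reading $y(t)=(x(\xi_1,t),\dots,x(\xi_m,t))$ satisfies*

$$|F^*u(t)-p(y(t),u(t),e^{-t})|<\varepsilon\qquad(t\ge0),\tag{9}$$

$$|F^*u(t)-q(y(t))|<\varepsilon\qquad(t\ge t_0).\tag{10}$$

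Suppose that initial and boundary conditions select a trajectory causally for each input. By (9), the sensors in $W$, together with $u(t)$ and $e^{-t}$, form a universal reservoir in the sense of Definition 1. The NSP is thus a consequence. Moreover, $p$ and $q$ do not depend on the selection.

The two auxiliary outputs contain no past input values, and they are allowed by the output functions of [9]. They cannot be omitted from (9) in general. At time $0$ the sensors do not know $u(0)$, and a medium resting at an equilibrium cannot measure time. By (10), they are needed only during a finite start-up period.

**Theorem 4.** *In Theorem 3, the points, polynomials, and time can be chosen together with a number $\delta>0$ such that (9) and (10) hold for every $\delta$-trajectory. They continue to hold if each sensor reading has an arbitrary error of norm at most $\delta$.*

Theorem 4 does not require a finite device to stay close to a given trajectory of (3). The two may settle on different attractors, and the same readout remains accurate for both.

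*Proof of Theorems 3 and 4.* It suffices to prove Theorem 4. Let $W_0$ be a countable dense subset of $W$, and put

$$Y'=\{x\in\mathbb R^r:|x|\le M+1\}^{W_0},\qquad Y=Y'\times A\times[0,1].$$

Both spaces are compact and metrizable. Let $\Gamma_\delta\subset E\times Y$ consist of all points

$$\big(\bar S(u,t),\,(\tilde y,u(t),e^{-t})\big),$$

where $u\in U$, $t\ge0$, and $|\tilde y(\xi)-x(\xi,t)|\le\delta$ on $W_0$ for some $\delta$-trajectory $x$ for $u$. Let $\Gamma'_\delta\subset E\times Y'$ consist of the corresponding pairs $(\bar S(u,t),\tilde y)$ with $t\ge1/\delta$. Both families are nested. If no $\delta$-trajectory exists for some $\delta$, there is nothing to prove, so we may assume that all these sets are nonempty. We show that their limits $\Gamma$ and $\Gamma'$ are decodable.

Take two points of $\Gamma$ with the same output and with histories $v,v'$. Each is a limit of points of $\Gamma_{\delta_k}$ with $\delta_k\to0$. By (1), the auxiliary coordinates give

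$$v(0)=v'(0),\qquad \lambda(v)=\lambda(v')=:\lambda.$$

If $\lambda=0$, then $v=v'$.

If $\lambda>0$, Proposition 2 gives solutions $\bar x,\bar x'$ on $\Omega\times(-\lambda,0]$ that satisfy (7) for $v,v'$, respectively. The sensor errors tend to zero, so these solutions agree on $W_0\times\{0\}$. By continuity, they agree on $W\times\{0\}$. The function

$$z(\xi,t)=\bar x(\xi,-t)-\bar x'(\xi,-t)\qquad(0\le t<\lambda)$$

is bounded and satisfies (6) by Assumption 1(iii). Proposition 1 gives $z\equiv0$. Hence (7) implies $\beta_j(v(t))=\beta_j(v'(t))$ for all $j$ and all $t\in(-\lambda,0]$. Assumption 1(iv) and continuity give $v=v'$. Thus $\Gamma$ is decodable.

Every history occurring in $\Gamma'$ has infinite length. The preceding paragraph, with $\lambda=\infty$, shows that $\Gamma'$ is decodable.

Apply Theorem 2 to both families, with $f^*$ from (2). It provides polynomials $p,q$ and a common $\delta$ for which both errors are less than $\varepsilon$. These polynomials involve only finitely many points of $W_0$. Taking those points as sensors and setting $t_0=1/\delta$ proves the assertion. □

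### C. Examples

*1) A universal medium in which no sensor has fading memory:* Let $A=[-1,1]$, and consider

$$\partial_tx=\partial_\xi^2x+x-x^3\quad(\xi>0),\qquad x(0,t)=u(t),\qquad x(\xi,0)=0.\tag{11}$$

The kinetics are those used in [9, Eq. (45)] to illustrate the failure of fading memory. By the comparison principle, the bounded solution stays in $[-1,1]$. Theorem 3 therefore applies with $M=1$.

Take $u_\pm(t)=\pm\min\{1,K\}e^{-t}$. The corresponding solutions satisfy $x_-=-x_+$, and $x_+>0$ for $t>0$ by the strong maximum principle. Given $\xi_0>0$, choose $\ell>\max\{\xi_0,2\pi\}$ and put

$$w(\xi)=\alpha\sin(\pi\xi/\ell),\qquad \alpha=\min\Big\{\tfrac12,\ \min_{[0,\ell]}x_+(\cdot,1)\Big\}>0.$$

On $[0,\ell]$ we have $w''+w-w^3=w(1-\pi^2/\ell^2-w^2)\ge0$. Comparison on this interval gives

$$x_+(\xi_0,t)-x_-(\xi_0,t)\ge2w(\xi_0)>0\qquad(t\ge1),$$

although $u_+(t)-u_-(t)\to0$. Thus no sensor has fading memory. Nevertheless, by (10), polynomials in these sensors alone approximate every target after start-up.

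The undisturbed chain (5) with these kinetics and zero initial state also stays in $[-1,1]$. If $Nh\ge2\pi$, the same comparison with $w_j=\alpha\sin(\pi j/(N+1))$, for small $\alpha>0$, shows that no cell has fading memory. Theorem 4 gives any prescribed accuracy, for all time, with these smooth finite-dimensional systems.

The chain must be allowed to grow with the accuracy. Its state at time $1$ depends continuously on the input. By the Borsuk–Ulam theorem, this dependence is not injective on an $(N+1)$-dimensional ball of inputs supported in $(0,1)$, so no fixed chain is universal. This is a dimension obstruction of the kind found in [10].

*2) Failure without a half-space:* Consider the heat equation on $(0,1)$, with zero initial state, $x(0,t)=u(t)$, and $\partial_\xi x(1,t)=0$. We use the classical Tychonoff series; see also [18]. Let $a(t)=\exp(-t^{-2}(1-t)^{-2})$ on $(0,1)$ and $a(t)=0$ elsewhere. The standard Gevrey bound $|a^{(k)}|\le C^{k+1}(k!)^{3/2}$ shows that

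$$x(\xi,t)=\alpha\sum_{k\ge0}a^{(k)}(t)\frac{(1-\xi)^{2k}}{(2k)!}$$

is a smooth solution. For small $\alpha>0$, its input $u=x(0,\cdot)$ belongs to $U$. This input is nonzero, since otherwise uniqueness would give $x\equiv0$, whereas $x(1,\cdot)=\alpha a$.

At time $1$, the entire profile and the current input vanish, exactly as they do for the zero input. The target $\int_0^te^{s-t}u(s)^2\,ds$ distinguishes these two inputs. Hence (9) fails for small $\varepsilon$, whatever the readout. The same solution works on the slab $(0,1)\times\mathbb R^{\nu-1}$, so unboundedness of the domain is not enough.

## IV. Conclusion

We have removed the NSP from the hypotheses of the universality theorem of [9] for reaction–diffusion media with bounded state on domains containing a half-space. The kinetics may be multistable or chaotic, and any open window suffices. One readout serves all initial states and all sufficiently accurate finite devices, uniformly in time. For general reservoirs, we have extended the equivalence of [9], [11] to an exact error formula.

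The results on media are qualitative. We give no bounds on the number of sensors, the degree of the readout, or the tolerance $\delta$, which may be very small because backward diffusion is ill-conditioned. All species must diffuse and be observed. Inertial systems, including the mechanical example of [9], are not covered by Theorem 3.

## Appendix A
## Proof of Proposition 1

The strategy of first proving Gaussian decay and then applying a Carleman inequality with multiplier $t^2$ comes from [13]. We use one family of weights whose spatial curvature is small enough to suit all the $d_i$ simultaneously. Put

$$P=\partial_t+D\Delta,\qquad d_-=\min_i d_i,\qquad \kappa=\frac1{8\max_i d_i}.$$

For $c\in\mathbb R^\nu$, $\rho,\tau>0$, $0<\mu\le\kappa$, and $b\ge0$, define

$$\psi(\xi)=\mu(\rho^2-|\xi-c|^2),\qquad g(t)=b\Big(\frac{1+\log(t/\tau)}t-\frac1\tau\Big),\qquad \Phi=t^2e^{2\psi/t+2g}.\tag{12}$$

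Since $g'(t)=-bt^{-2}\log(t/\tau)$, we have $g\le g(\tau)=0$, and $g$ is nonincreasing for $t\ge\tau$.

**Lemma 1.** *Every $\mathbb R^r$-valued $Z\in W^{2,1}_2$ with compact support in $\mathbb R^\nu\times(0,\infty)$ satisfies*

$$\iint\Big(1+\frac{4d_-\mu^2|\xi-c|^2-b}{t}\Big)\Phi|Z|^2\le\iint t^2\Phi|PZ|^2.\tag{13}$$

*Proof of Lemma 1.* By density, assume that $Z$ is smooth. Fix a component $i$, and put $d=d_i$ and $w=\Phi^{1/2}Z_i$. Then $\Phi^{1/2}(PZ)_i=\mathcal Sw+\mathcal Aw$, where

$$\mathcal Sw=d\Delta w+Qw,\qquad Q=\frac{d|\nabla\psi|^2+\psi}{t^2}-g'-\frac1t,$$

$$\mathcal Aw=\partial_tw-\frac dt\,(2\nabla\psi\cdot\nabla w+w\Delta\psi).$$

We have

$$\nabla^2\psi=-2\mu I,\qquad \nabla Q=\frac{1-4d\mu}{t^2}\nabla\psi,\qquad -\partial_t(t^2Q)=1-\frac bt.$$

Integration by parts evaluates the four terms of $2\iint t^2\,\mathcal Sw\,\mathcal Aw$:

$$\begin{aligned}
2d\iint t^2\Delta w\,\partial_tw&=2d\iint t|\nabla w|^2,\\
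2\iint t^2Qw\,\partial_tw&=\iint\Big(1-\frac bt\Big)w^2,\\
-2d^2\iint t\Delta w\,(2\nabla\psi\cdot\nabla w+w\Delta\psi)&=-8d^2\mu\iint t|\nabla w|^2,\\
-2d\iint tQ\operatorname{div}(w^2\nabla\psi)&=2d(1-4d\mu)\iint\frac{|\nabla\psi|^2}{t}w^2.
\end{aligned}$$

Because $4d\mu\le1/2$, the first and third terms have a nonnegative sum, and $2d(1-4d\mu)\ge d_-$. Now use $|\nabla\psi|^2=4\mu^2|\xi-c|^2$ and $(\mathcal Sw+\mathcal Aw)^2\ge2\,\mathcal Sw\,\mathcal Aw$, and sum over $i$. □

We also use the following standard consequence of interior $L^p$ estimates and parabolic embedding [19, Chapters II and IV].

**Interior estimate.** *Suppose that $|w|\le C_0$ and $|\partial_tw-d\Delta w|\le C_0$ in distributions on $B(\xi,\rho)\times(t-\rho^2,t)$. Then $w\in W^{2,1}_2$ on $B(\xi,\rho/2)\times(t-\rho^2/4,t)$. On this smaller cylinder, $|\nabla w|$ and the Hölder norm of $w$ with exponent $1/2$ are bounded in terms of $C_0,\rho,d,\nu$ only.*

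*Proof of Proposition 1.* Fix $T\in(0,1]$ with $3T<T_*$ and $6LT\le1$. The interior estimate, with time reversed, shows that $z\in W^{2,1}_2(O\times(0,2T))$ for every open $O$ with compact closure in $\Omega$. It also bounds $\nabla z$ uniformly for $0<t<2T$ at any fixed positive distance from $\partial\Omega$.

In Steps 1 and 2, suppose that

$$0<\eta\le\min\{1,R\},\quad 3R\le\rho,\quad B(c,\rho+2\eta)\subset\Omega,\quad z(\cdot,0)=0\text{ on }B(c,3R).\tag{14}$$

Constants $C$ may depend on $z,D,L,T,\nu,\eta$, but not on $c,R,\rho,\tau$. All spatial cutoffs have a transition layer of width $\eta$.

*Step 1: Gaussian decay.* Let $\chi(\xi)$ be a smooth cutoff equal to $1$ on $B(c,2R)$ and to $0$ outside $B(c,2R+\eta)$. Let $\zeta(t)$ be a smooth cutoff equal to $1$ for $t\le T$ and to $0$ for $t\ge2T$. Put $Z=\chi\zeta z$. Since $Z(\cdot,0)=0$, its extension by zero to $t<0$ belongs to $W^{2,1}_2$. By (6),

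$$|PZ|^2\le2L^2|Z|^2+C\mathbf 1_{\mathcal E},\tag{15}$$

where $\mathcal E$ is the part of $B(c,3R)\times(0,2T)$ on which $|\xi-c|\ge2R$ or $t\ge T$.

For $0<s\le T$, apply Lemma 1 to $Z(\xi,t-s)$ with $\mu=\kappa$, $b=0$, and radius $2R$ in (12). On its support, $2L^2t^2\le18L^2T^2\le1/2$, so the first term of (15) is absorbed by the left-hand side of (13). On the translate of $\mathcal E$, we have $\Phi\le9e^{8\kappa R^2/T}$. Letting $s\to0$ and using Fatou's lemma gives

$$\int_0^T\!\!\int_{B(c,R)}t^2e^{6\kappa R^2/t}|z|^2\le CR^\nu e^{8\kappa R^2/T}.$$

Since $4/t\ge8/T$ for $t\le T/2$, it follows that

$$\int_0^{T/2}\!\!\int_{B(c,R)}t^2e^{2\kappa R^2/t}|z|^2\le CR^\nu.\tag{16}$$

*Step 2: An estimate on the large ball.* From now on, use (12) with radius $\rho$ and

$$\mu=\frac{\kappa R^2}{2\rho^2},\qquad b=4d_-\mu^2R^2.$$

Then $2\psi\le\kappa R^2$ and $0<b\le\kappa R^2$. Choose new cutoffs with $\chi=1$ on $B(c,\rho)$, $\chi=0$ outside $B(c,\rho+\eta)$, $\zeta=1$ for $t\le T/4$, and $\zeta=0$ for $t\ge T/2$. The function $Z=\chi\zeta z$ satisfies (15), where $\mathcal E$ is now the part of $B(c,\rho+\eta)\times(0,T/2)$ on which $|\xi-c|\ge\rho$ or $t\ge T/4$.

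Because $b>0$, the weight $\Phi$ tends to zero faster than every power of $t$ as $t\to0$, uniformly in $\xi$. We may therefore apply (13) to $Z$ by inserting a further cutoff on $s\le t\le2s$ and letting $s\to0$. The coefficient on the left of (13) is at least $1$ outside $B(c,R)$ and at least $1-b/t$ inside it. After absorption,

$$\frac12\iint\Phi|Z|^2\le\int_0^{T/2}\!\!\int_{B(c,R)}\frac bt\Phi|z|^2+C\iint_{\mathcal E}\Phi.\tag{17}$$

The first term on the right is bounded by (16), because

$$\frac bt\Phi\le t^2\,\frac{\kappa R^2}{t}\,e^{\kappa R^2/t}\le t^2e^{2\kappa R^2/t}.$$

For the second term, $\Phi\le1$ on the part of $\mathcal E$ where $|\xi-c|\ge\rho$. For $t\ge T/4\ge\tau$, we have

$$\frac{2\psi}t+2g(t)\le2b\left(\frac{2\kappa R^2}{bT}+\frac4T\Big(1+\log\frac T{4\tau}\Big)-\frac1\tau\right).$$

Here $\kappa R^2/b=(\rho/R)^4/(d_-\kappa)$. The right-hand side is therefore nonpositive for all $\tau\le\tau_0$, where $\tau_0\in(0,T/8]$ depends only on $D$, $T$, and $\rho/R$. For these $\tau$ we have $\Phi\le1$ on all of $\mathcal E$, and (17) gives

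$$\int_0^{T/4}\!\!\int_{B(c,\rho)}\Phi|z|^2\le C(1+\rho)^\nu\qquad(0<\tau\le\tau_0).\tag{18}$$

We also need a lower bound for the weight. If $0<\sigma\le1$ and $\tau\le t\le(1+\sigma)\tau$, then $g(t)\ge-b\sigma/t$. On this time interval,

$$\Phi\ge\tau^2e^{(\psi-b\sigma)/\tau}\quad\text{wherever }\psi\ge b\sigma.\tag{19}$$

*Step 3: Continuation in space.* Fix parameters satisfying (14). Suppose that $z(\xi_*,0)\ne0$ for some $\xi_*\in B(c,\rho)$. There are a ball $O\subset B(c,\rho)$ and a number $\alpha>0$ such that $\psi\ge2\alpha$ on $O$ and $|z|\ge\alpha$ on $O\times[0,2\tau]$ for all small $\tau$. Take $\sigma=\min\{1,\alpha/b\}$. By (19), the left-hand side of (18) is at least

$$\operatorname{vol}(O)\,\sigma\alpha^2\tau^3e^{\alpha/\tau}.$$

This diverges as $\tau\to0$, a contradiction. Hence $z(\cdot,0)=0$ on $B(c,\rho)$.

If $z(\cdot,0)$ vanishes near $c$, then (14) holds for any $0<\rho<\operatorname{dist}(c,\partial\Omega)$ once $R$ and $\eta$ are small enough. Thus $z(\cdot,0)$ vanishes on $B(c,\operatorname{dist}(c,\partial\Omega))$. The interior of its zero set is consequently closed in $\Omega$. It is nonempty and $\Omega$ is connected, so $z(\cdot,0)\equiv0$.

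*Step 4: Continuation in time.* After a translation, $\Omega$ contains $\{\xi:\xi\cdot\mathbf e>0\}$ for a unit vector $\mathbf e$. By Step 3, condition (14) holds for every $\rho\ge3$ with

$$\eta=1,\qquad R=\rho/3,\qquad c=(\rho+2)\mathbf e.$$

For these parameters, $\mu=\kappa/18$, the number $b$ is a constant multiple of $\rho^2$, and $C$ and $\tau_0$ do not depend on $\rho$. Moreover,

$$\psi(\xi)=\mu\big(2\rho(\xi\cdot\mathbf e-2)-|\xi-2\mathbf e|^2\big).$$

Fix $\tau\in(0,\tau_0]$, and suppose that $z(\xi_*,\tau)\ne0$ with $\xi_*\cdot\mathbf e>2$. On a fixed small ball around $\xi_*$, we have $\psi\ge\alpha\rho$ for some $\alpha>0$ and all large $\rho$. In particular, this ball lies in $B(c,\rho)$. Take $\sigma=1/b$, which tends to zero as $\rho\to\infty$. By continuity and (19), the left-hand side of (18) is at least a positive constant times $\rho^{-2}e^{\alpha\rho/\tau}$. This contradicts (18) for large $\rho$. Hence

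$$z=0\quad\text{on }\{\xi\cdot\mathbf e>2\}\times[0,\tau_0].$$

Steps 3 and 4 apply to every time translate of $z$, with $T$ chosen anew. The set of times at which $z(\cdot,t)\equiv0$ therefore contains $0$ and a right neighborhood of each of its points. It is also closed in $[0,T_*)$. It is thus the whole interval. □

## Appendix B
## Proof of Proposition 2

After passing to a subsequence, we may assume that all $x^k$ are of the same type in Definition 4. Put $C_0=\sup|G|+1$, and let $K_\beta$ be a common Lipschitz constant of the functions $\beta_j\circ u$ for $u\in U$. By (1), $t_k\to\lambda(v)$. Hence, for $t$ in a compact subset of $(-\lambda(v),0]$, the times $t_k+t$ are bounded away from zero for large $k$.

*Truncated media.* We have $|x^k|\le M$ and $|\partial_tx^k-D\Delta x^k|\le C_0$. The interior estimate and the Arzelà–Ascoli theorem give a locally uniformly convergent subsequence of the time translates. The disturbances tend to zero, so the limit solves (3).

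To prove (7), fix $j$ and $t\in(-\lambda(v),0]$, and choose $\sigma>0$ with $t-\sigma>-\lambda(v)$. Let $\overline{B(c,\rho)}$ meet $\overline\Omega$ only at $a_j$, and put

$$\theta(\xi)=\rho^{-\nu}-|\xi-c|^{-\nu},\qquad O=\Omega\cap B(a_j,\rho_j/2).$$

Then $\theta(a_j)=0$ and $\theta>0$ elsewhere on $\overline\Omega$. Also, $\Delta\theta=-2\nu|\xi-c|^{-\nu-2}$ has a negative upper bound on $O$. Consider the barrier

$$H(\xi,s)=\Lambda\theta(\xi)+(K_\beta+2M/\sigma)(t-s)\qquad(t-\sigma\le s\le t).$$

Choose $\Lambda$, independently of $k$, so large that $(\partial_s-d_i\Delta)H\ge C_0$ on $O$ for every $i$, and $\Lambda\theta\ge2M$ on $\overline\Omega\cap\partial B(a_j,\rho_j/2)$.

On the parabolic boundary of $O\times(t-\sigma,t]$, each component of

$$x^k(\xi,t_k+s)-\beta_j(u_k(t_k+t))$$

has absolute value at most $H$. On the port, this follows from (4). On the remaining parts, it follows from the bound $2M$. The maximum principle therefore bounds each component at $s=t$ by $\Lambda\theta(\xi)$. Letting $k\to\infty$, using (1), and then letting $\xi\to a_j$ proves (7).

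*Chains.* Fix a component with diffusion constant $d$, and let $w_j$ be that component of $x_j-\beta_1(u(t))$. Extend $w$ to $j\in\mathbb Z$ by the reflections $w_{-j}=-w_j$ and $w_{2N+1-j}=w_j$. Then

$$\dot w_j=dh^{-2}(w_{j+1}-2w_j+w_{j-1})+\phi_j(t),\qquad |w_j|,|\phi_j|\le C_1,$$

where $C_1$ does not depend on $h$, $N$, or the trajectory. Duhamel's formula reads

$$w(t)=\gamma_{t-s}*w(s)+\int_s^t\gamma_{t-\tau}*\phi(\tau)\,d\tau.\tag{20}$$

Here $\gamma_t(j)=e^{-2dt/h^2}I_{|j|}(2dt/h^2)$ is the lattice heat kernel, and $I_j$ is the modified Bessel function. The kernel is a probability distribution, is nonincreasing in $|j|$, and satisfies $\sum_j(jh)^2\gamma_t(j)=2dt$. Since $|\sin(\vartheta/2)|\ge|\vartheta|/\pi$ on $[-\pi,\pi]$,

$$\sum_j|\gamma_t(j+1)-\gamma_t(j)|=2\gamma_t(0)=\frac1\pi\int_{-\pi}^{\pi}e^{-4dt\sin^2(\vartheta/2)/h^2}\,d\vartheta\le\frac h{\sqrt{dt}}.$$

For $t\ge\sigma>0$, formula (20) with $s=t-\sigma$ gives

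$$|w_{j+1}(t)-w_j(t)|\le C_\sigma h,\qquad C_\sigma=C_1\big((d\sigma)^{-1/2}+2(\sigma/d)^{1/2}\big).$$

Using (20) again, together with the second moment of the kernel, gives

$$|w_j(t')-w_j(t)|\le C_\sigma\sqrt{2d(t'-t)}+C_1(t'-t)\qquad(t'\ge t\ge\sigma).$$

The piecewise linear interpolants of $(x_j)$ are therefore equicontinuous on $[0,Nh]\times[\sigma,\infty)$, uniformly over all chains. They differ there from the step functions of Definition 4 by $O(h)$. Since $h\to0$ and $Nh\to\infty$, a subsequence of the time translates converges locally uniformly on $[0,\infty)\times(-\lambda(v),0]$. The limit is continuous, and its value at $\xi=0$ is $\beta_1(v(t))$ by (1). This proves (7).

Finally, let $\varphi$ be a smooth test function with compact support in $(0,\infty)\times(-\lambda(v),0)$. Multiply the translated equation (5) by $h\varphi(jh,t)$, sum over $j$, and integrate in time. Transfer the time derivative and the second difference to $\varphi$. The resulting Riemann sums converge to the distributional form of (3). □
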